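# Maximally flexible solutions of random $K$-satisfiability at the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximally flexible solution of a $K$-SAT formula leaves as many variables as possible unassigned (null). Zhao and Zhou asked what fraction of null variables survives in a random formula at the satisfiability threshold $\alpha_s$ once replica symmetry breaking is taken into account. For every $K\ge5$ we determine the limit $\rho_*$ of this fraction exactly, and we prove that at clause density $\alpha<\alpha_s$ the maximum null fraction is $\rho_*+\Theta(\sqrt{\alpha_s-\alpha})$. The square-root lower bound holds for every $K\ge3$. The exact value comes from a structure theorem, also valid for every $K\ge3$: as $\alpha\uparrow\alpha_s$, *every* solution of a large random formula extends a partial assignment whose local statistics approach those predicted by survey propagation. We take as input the identification of $\alpha_s$ with the survey propagation prediction, due to Ding, Sly and Sun for large $K$ and to Achlioptas and Vorobyev for all $K\ge3$.

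## I. INTRODUCTION

A random $K$-SAT formula with $N$ variables and about $\alpha N$ clauses loses its last solutions at a critical density $\alpha_s$. The first-step replica-symmetry-breaking (1RSB) cavity method locates this point through the survey propagation (SP) equations [1,2]. Ding, Sly and Sun proved the prediction for large $K$ [3]. Recently Carenini showed that the threshold exists for every $K$ [4], and Achlioptas and Vorobyev proved that it equals the SP value for every $K\ge3$ [5,6].

These theorems do not describe all the solutions. Rare solutions can differ greatly from typical ones: they may lie in unusually dense regions [7], or have no frozen variables when typical solutions have many [8]. Zhao and Zhou [9] probed dense regions by giving each variable a third, null state and maximizing the fraction $\rho_0$ of null variables. Their replica-symmetric (RS) computation gives a curve $\rho_0^{\max}(\alpha)$ that crosses $\alpha_s$ at a positive height and, numerically, with finite slope. They suggested that the corresponding solutions form an atypical dense cluster, and asked what happens at $\alpha_s$ at the 1RSB level.

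The closest rigorous results are bounds. Boufkhad and Dubois [10] bounded the lengths of prime implicants of random formulas, and hence $\rho_0^{\max}$, from both sides. (Positivity alone is easy, since some variables occur in no clause.) Achlioptas and Ricci-Tersenghi [11] showed that for $K\ge9$ every cluster has frozen variables near $\alpha_s$. Heuristically, the interior of the last clusters was studied in [12,13], and the random-subcube picture [14] suggests both a free fraction $2^{-K-1}$ at large $K$ and a square-root law.

In the present work we prove three results. First, for every $K\ge3$, all solutions near $\alpha_s$ share one pattern of frozen variables in the sense of local statistics, namely that of SP. In this sense no atypical cluster reaches the threshold. Second, for every $K\ge5$, the limit of $\rho_0^{\max}$ at $\alpha_s$ is obtained by running the belief propagation (BP) equations of [9] on the variables that SP leaves free. Third, $\rho_0^{\max}$ leaves this limit at least as fast as $\sqrt{\alpha_s-\alpha}$ for every $K\ge3$, and exactly at this order for $K\ge5$. In particular, no curve of finite slope at $\alpha_s$ is correct, including in the cases $K=3,4$ studied in [9].

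Our tool is the interpolation of Franz and Leone [15] and Panchenko and Talagrand [16]. It is tight at $\alpha_s$, so its remainder vanishes there. Extracting information from such a remainder is an idea of Guerra and Talagrand [17]. Here we tilt the interpolation toward a hypothetical exceptional solution and obtain a contradiction.

Section II gives the model and the theorems, and Sec. III the interpolation. Section IV proves the structure theorem and Sec. V computes $\rho_*$. Sections VI and VII prove the two sides of the square-root law. We conclude in Sec. VIII.

## II. MODEL AND MAIN RESULTS

### Three-state solutions

The formula $\Phi_\alpha$ has $\mathrm{Poisson}(\alpha N)$ clauses, each made of $K\ge3$ independent uniform literals. "W.h.p." means with probability tending to one as $N\to\infty$. Constants $c,C$ depend only on $K$ unless stated otherwise.

A *three-state solution* is a vector $s\in\{-1,0,+1\}^N$ that makes a literal true in every clause. A null variable ($s_i=0$) makes neither of its literals true. A *solution* is a three-state solution without null variables. Any way of filling in the null variables of a three-state solution gives a solution.

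Let $\rho_0^{\max}(\Phi)$ be the largest null fraction of a three-state solution, or $-\infty$ if there is none. Put
$$\underline\rho(\alpha)=\sup\{r:\rho_0^{\max}(\Phi_\alpha)\ge r\text{ w.h.p.}\},\qquad \overline\rho(\alpha)=\inf\{r:\rho_0^{\max}(\Phi_\alpha)\le r\text{ w.h.p.}\}.$$
Both functions are nonincreasing. We define $\rho_*=\lim_{\alpha\uparrow\alpha_s}\underline\rho(\alpha)$.

### Survey propagation

Let $\lambda=K\alpha_s/2$ and let $\mu$ be a law on $[0,1)$ with moments $q_r$. Write $\eta$ for a product of $K-1$ independent samples of $\mu$. Let $\Pi_+,\Pi_-$ be independent, each a product of $\mathrm{Poisson}(\lambda)$ independent factors $1-\eta$. Set
$$z=\Pi_++\Pi_--\Pi_+\Pi_-,\qquad (x,\bar x,x^*)=\frac{\big(\Pi_+(1-\Pi_-),\ \Pi_-(1-\Pi_+),\ \Pi_+\Pi_-\big)}{z}. \tag{1}$$
The triple gives the probabilities that a literal is forced false, forced true, or free. Let $f=\mathbb Ex^*$. If $x$ has law $\mu$, then $f=1-2q_1$. We use the following known results.

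**Theorem A.** *(a) ([5, Theorem 2] and [6, Theorem 1.1 and Sec. 1.4]; [3] for large $K$.) For every $K\ge3$, $\Phi_\alpha$ is satisfiable w.h.p. when $\alpha<\alpha_s$. There is a law $\mu\ne\delta_0$ on $[0,1)$ such that $x$ has law $\mu$, $\sum_rq_r/r<\infty$, and*
$$\mathbb E\ln z+(K-1)\alpha_s\sum_{r\ge1}q_r^K/r=0. \tag{2}$$
*(b) ([5, Theorem 2, Eq. (30), Lemma 11, Table 1].) For $K\ge5$ we have $2^K\ln2-2\le\alpha_s\le2^K\ln2$, and this law satisfies*
$$f\le2^{-K},\qquad q_2\le\tfrac14(1+1.21K2^{-K}),\qquad \mathbb E\frac1{1-x}\le\frac{11}4,\qquad e^{-\lambda q_1^{K-1}}<2^{1-K}.$$
*For $K=5$, $21.117<\alpha_s<21.118$.*

Reference [6] uses clauses on distinct variables. This makes no difference. W.h.p. at most $\ln N$ of our clauses repeat a variable, and each is implied by a uniform unit clause. Up to an error $O(N^{-1/(4K)})$, a unit clause is no more likely to destroy a given solution set than $\sqrt N$ proper clauses are.

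From now on $\mu$ is the law in Theorem A.

### The SP tree

Consider the Galton–Watson formula in which every variable has $\mathrm{Poisson}(\lambda)$ child clauses of each sign, and every clause has $K-1$ child variables. The *literal of* a variable is the one in its parent clause; for the root take the positive literal. Mark the variables with triples so that the triples on each level are independent with law (1), and each triple is computed from the next level by (1). Such a marking exists by Kolmogorov's theorem, because $\mu$ is a fixed point.

Given the marked tree, cut it at depth $R$. Independently declare each boundary literal false, true or free according to its triple, and condition on the cut formula being satisfiable. The *status* of a variable is false or true if its literal takes that value in all solutions of its own subtree, and free otherwise. A clause *warns* its parent if all its children have status false.

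Equation (1) is exactly the law of the status, given that the warnings do not conflict. The laws for different $R$ are therefore consistent. We write $\mathsf E$ for expectation under the resulting law on infinite trees. The *backbone* $\tau$ gives a variable the value $\pm1$ if it has that value in all solutions of the cut formula, and $*$ otherwise. At depth less than $R$, it depends only on which boundary literals are false.

In any formula, call two variables adjacent if they share a clause. The *$R$-ball* of a variable $i$ consists of the clauses containing a variable at distance less than $R$ from $i$; these variables are called *inner*. Given a partial assignment $\tau\in\{\pm1,*\}^N$, the *type* of $i$ is its rooted ball with the values of $\tau$ on the inner variables, up to renaming and negating variables. Let $P_R$ be the law of the root's type in the SP tree. We call $\tau$ *$(R,\varepsilon)$-typical* if the empirical law of its $N$ types is within total variation distance $\varepsilon$ of $P_R$.

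**Theorem 1.** *Let $K\ge3$, $R\ge1$ and $\varepsilon>0$. There is $\delta>0$ such that, for $\alpha\in[\alpha_s-\delta,\alpha_s]$ and $N\ge1/\delta$, with probability at least $1-e^{-\delta N}$ every solution of $\Phi_\alpha$ extends an $(R,\varepsilon)$-typical partial assignment.*

### The null fraction

As in [9], give each null variable the weight $e^\beta$. Let $e^{-c_v}$ be the cavity probability that the literal of $v$ is true. The BP equations of [9] become
$$h_b=-\ln\Big[1-\prod_w(1-e^{-c_w})\Big],\qquad c_v=\ln\big(1+e^{B-A}+e^{\beta-A}\big),\qquad m=\frac{e^\beta}{e^A+e^B+e^\beta}. \tag{3}$$
Here $w$ runs over the children of clause $b$. The quantities $A$ and $B$ are the sums of $h_b$ over the child clauses of $v$ containing its literal and its negation, respectively. At the root, $m$ is the probability of the null state.

On the SP tree we set $c_v=\infty$ for status false and $c_v=0$ for status true, and use (3) at free variables. Note that $m=0$ unless the root is free.

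**Theorem 2.** *Let $K\ge5$ and $\beta\ge2$. Iterate (3) on the SP tree, starting from arbitrary finite values $c_v\ge0$ at the free variables of depth $R$. Almost surely, as $R\to\infty$, $m$ tends to a limit $m_\beta$ that does not depend on these values. Moreover,*
$$\rho_*=\lim_{\beta\to\infty}\mathsf Em_\beta,\qquad\quad \overline\rho(\alpha)\le\rho_*+C\sqrt{\alpha_s-\alpha}\quad(0<\alpha<\alpha_s).$$
*As $K\to\infty$, $\rho_*=(1+o(1))\,2^{-K-1}$.*

**Theorem 3.** *For every $K\ge3$ there is $c>0$ such that $\underline\rho(\alpha)\ge\rho_*+c\sqrt{\alpha_s-\alpha}$ for $0<\alpha<\alpha_s$.*

## III. INTERPOLATION SUM RULE

A *field* is a pair $(\ell,\eta)$, where $\ell$ is a uniform literal and $\eta$ is as in Sec. II. Fix $\alpha>0$. For $0\le a\le\alpha$, the interpolating system consists of $\Phi=\Phi_a$ and $\mathrm{Poisson}(K(\alpha-a)N)$ independent fields. Given the system, switch each field on independently with probability $\eta$. Let $\gamma$ be the conjunction of the literals switched on.

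For a bounded weight $g(\Phi,\sigma)\ge0$, not identically zero on the empty formula, define
$$W=\mathbb E_\gamma\max_{\sigma\models\Phi\wedge\gamma}g(\Phi,\sigma)=\mathbb E_\gamma\int_0^\infty\mathbf 1\{S(\gamma,u)\ne\emptyset\}\,du,$$
where $S(\gamma,u)=\{\sigma\models\Phi\wedge\gamma:\ g(\Phi,\sigma)>u\}$ and an empty maximum is zero.

Dividing by $W$ gives a probability measure $\langle\cdot\rangle$ on the pairs $\omega=(\gamma,u)$ with $S(\omega)\neq\emptyset$. Let $F(\omega)$ be the set of literals that no element of $S(\omega)$ makes true. For independent replicas put
$$Q_r=\frac{|F(\omega_1)\cap\dots\cap F(\omega_r)|}{2N}.$$

Since $W$ may vanish, we use fractional moments. For $0<t\le1/2$ write
$$\frac{1-(1-p)^t}{t}=\sum_{r\ge1}b_r(t)p^r,\qquad b_r(t)=\frac1r\prod_{j<r}\Big(1-\frac tj\Big).$$
Thus $b_r(t)>0$, and $b_r(t)\uparrow1/r$ as $t\downarrow0$. Define
$$\mathcal C_t=\sum_rb_r(t)q_r^K,\qquad \hat{\mathbb E}[\,\cdot\,]=\frac{\mathbb E[W^t\,\cdot\,]}{\mathbb EW^t},\qquad \psi(a)=\frac{\ln\mathbb EW^t}{tN}+(K-1)(\alpha-a)\mathcal C_t.$$

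**Lemma 1.** *Suppose that adding a clause multiplies $g$ by at most $e^\zeta$, where $0\le\zeta\le1$. Then*
$$\psi'(a)\le2\zeta-D(a),\qquad D(a):=\sum_rb_r(\tfrac12)\,q_r^{K-2}\,\hat{\mathbb E}\big\langle(Q_r-q_r)^2\big\rangle. \tag{4}$$
*The same holds if the system contains additional deterministic fields.*

*Proof.* A new field multiplies $W$ by $1-\eta\langle\mathbf 1\{\ell\in F\}\rangle$. A new clause $(\ell_1,\dots,\ell_K)$ multiplies it by at most $e^\zeta(1-\langle\prod_j\mathbf 1\{\ell_j\in F\}\rangle)$. Differentiating the Poisson expectations and expanding the $t$-th powers gives
$$\psi'(a)\le\frac{e^{t\zeta}-1}t-\sum_rb_r(t)\,\hat{\mathbb E}\big\langle Q_r^K-Kq_r^{K-1}Q_r+(K-1)q_r^K\big\rangle.$$
Finally,
$$Q^K-Kq^{K-1}Q+(K-1)q^K=(Q-q)^2\sum_{j=0}^{K-2}(j+1)q^jQ^{K-2-j}\ge q^{K-2}(Q-q)^2.\qquad\square$$

For $g=1$ and $a=0$, $W$ is a product of $N$ independent copies of $z_\alpha$, the variable $z$ with $\lambda$ replaced by $K\alpha/2$. Hence, for $g=1$,
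$$\psi(a)\le\psi(0)=\Sigma_t(\alpha):=t^{-1}\ln\mathbb Ez_\alpha^t+(K-1)\alpha\,\mathcal C_t,\qquad \limsup_{t\downarrow0,\ \alpha\uparrow\alpha_s}\Sigma_t(\alpha)\le0. \tag{5}$$
The last inequality follows from $\ln\mathbb Ez_\alpha^t\le-\mathbb E(1-z_\alpha^t)$, Fatou's lemma and (2).

## IV. LOCAL STRUCTURE OF ALL SOLUTIONS

Fix $R$ and $\varepsilon$; constants in this section may depend on them. Choose a finite set $\mathcal T$ of types with $P_R(\mathcal T)\ge1-\varepsilon/2$. Let $N_\theta$ be the number of variables of type $\theta$, and put
$$d(\Phi,\tau)=\sum_{\theta\in\mathcal T}\big(NP_R(\theta)-N_\theta\big)_+,\qquad \Delta(\Phi,\sigma)=\min_{\tau:\ \sigma\text{ extends }\tau}d(\Phi,\tau).$$
Both lie in $[0,N]$. If $\Delta\le\varepsilon N/2$, then $\sigma$ extends an $(R,\varepsilon)$-typical partial assignment.

Inner variables of types in $\mathcal T$ have bounded degree, so any variable is inner for only boundedly many balls with such types. Therefore adding a clause, or changing one coordinate of $\sigma$, changes $\Delta$ by at most a constant $L$.

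We use the weight $g=e^{y\Delta}$ and write $\psi(a,y)$ for $\psi(a)$. Let $\tau_\omega$ record the variables that are constant on $S(\omega)$, with their values.

**Lemma 2.** *Consider a sequence of systems along which $N\to\infty$, $t,y,D(a)\to0$, $a,\alpha\to\alpha_s$, and $\nu:=K(\alpha-a)N\ge1$. Then $\hat{\mathbb E}\langle d(\Phi,\tau_\omega)\rangle=o(N)$.*

*Proof.* By (4), $Q_r\to q_r$ in probability under $\hat{\mathbb E}\langle\cdot\rangle$ for each $r$. Let $\ell_1,\dots,\ell_n$ be a fixed number of independent uniform literals.

*Step 1: the surveys are independent.* Put $\xi_j=\mathbf 1\{\ell_j\in F\}$. Given $I_1,\dots,I_k\subseteq[n]$, let $r_j$ be the number of these sets containing $j$. Averaging over the literals turns the left side below into the mean of a product of overlaps, so
$$\hat{\mathbb E}\prod_{i\le k}\Big\langle\prod_{j\in I_i}\xi_j\Big\rangle\longrightarrow\prod_{j\le n}q_{r_j}.$$
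By the method of moments, the random law of $(\xi_j)$ under $\langle\cdot\rangle$ converges in distribution to $\bigotimes_j\mathrm{Bernoulli}(x_j)$, with independent $x_j\sim\mu$. The same argument works after conditioning on an event that does not involve the $\ell_j$ and has probability bounded below.

*Step 2: literals outside $F$ can be made true together.* For $I\subseteq[n]$, let $S_I$ be the part of $S$ on which all $\ell_j$, $j\in I$, are true. Fix $\delta'>0$. Let $\chi(S)$ indicate that $S$ is nonempty and that the fraction of literals false throughout $S$ differs from $q_1$ by more than $\delta'$. We know that $\hat{\mathbb E}\langle\chi(S)\rangle\to0$.

Add $k=|I|$ new fields $(\ell_j,\eta_j)$, $j\in I$, and mark the new system by a prime. Keeping only the case in which all of them are on, and using $W'\le W$, we get
$$W'^{\,t}\langle\chi(S)\rangle'\ge W^t\langle\chi(S_I)\rangle\prod_{j\in I}\eta_j.$$
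Adding $k$ fields is the same as weighting the system by $(J)_k\nu^{-k}$, where $J$ is the number of fields and $(J)_k$ is the falling factorial. Thus
$$q_1^{k(K-1)}\,\hat{\mathbb E}\langle\chi(S_I)\rangle\le\hat{\mathbb E}\big[(J)_k\nu^{-k}\langle\chi(S)\rangle\big].$$
The same identity gives $\hat{\mathbb E}(J)_l\le\nu^l$ for all $l$. Hence $J/\nu$ has bounded moments, and the right side tends to zero by Cauchy–Schwarz.

So whenever $S_I\ne\emptyset$, its set of false literals contains $F$ and exceeds it by only $o(N)$ literals, in probability. A further independent literal falls in the difference with probability $o(1)$. Imposing the literals one at a time, we find that with probability $1-o(1)$,
$$S_I\ne\emptyset\iff\ell_j\notin F\text{ for all }j\in I\qquad(I\subseteq[n]). \tag{6}$$

*Step 3: inserting two trees.* Let $\theta,\theta'$ be types in the support of $P_R$, with underlying trees $T,T'$. Place $T$ and $T'$ on distinct random variables, with random negations. Let $\mathcal E$ be the event that no clause or field of the system touches their inner variables. The subscript $+$ refers to the system with the clauses of both trees added. The Mecke formula for Poisson processes gives
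$$\frac{\hat{\mathbb E}\langle N_\theta N_{\theta'}\rangle}{N^2}\ge k_N\,\hat{\mathbb E}\Big[\mathbf 1_{\mathcal E}\,(W_+/W)^t\,\big\langle\mathbf 1\{\text{the roots have types }\theta,\theta'\}\big\rangle_+\Big]. \tag{7}$$
Here $k_N$ is deterministic. By local convergence of the unweighted random formula, $k_N\mathbb P(\mathcal E)$ tends to the product of the Galton–Watson probabilities of $T$ and $T'$.

Deleting the clauses and fields at the inner variables multiplies $W$ by at least $e^{-LyZ}$. The number $Z$ of deleted clauses is Poisson with bounded mean and is independent of the rest. Hence $\hat{\mathbb P}(\mathcal E)\ge(1-o(1))\mathbb P(\mathcal E)$, which is bounded below. Up to total variation $O(1/N)$, the boundary literals $\ell_1,\dots,\ell_n$ of the two trees are independent and uniform. So Steps 1 and 2 apply given $\mathcal E$.

Work on $\mathcal E$. Let $G_I(\gamma)$ be the maximum of $g$ over solutions of $\Phi\wedge\gamma$ that make the literals indexed by $I$ true. Say that an assignment of the inner variables *fits* $I$ if, together with these literals, it satisfies both trees. In the enlarged system, the maximum weight with a prescribed inner assignment is $e^{O(y)}\max_IG_I(\gamma)$, where $I$ ranges over the sets it fits. This follows from the Lipschitz property of $\Delta$, because the inner variables are otherwise unconstrained.

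Discard the pairs $(\gamma,u)$ for which $u$ is within this factor $e^{O(y)}$ of some $G_I(\gamma)$. They have mass $O(y)W$. Also discard those that violate (6); they have mass $o(1)W$ in probability. For every remaining pair, $S_+$ is empty if $S$ is empty. Otherwise its projection on the inner variables consists exactly of the assignments that fit $\{j:\xi_j=0\}$.

This is the construction that defines $P_R$. By Step 1, $W_+/W$ converges in law to the probability, given the $x_j$, that both trees are satisfiable. That probability is positive because all $x_j<1$, so $(W_+/W)^t\to1$. Likewise, the bracket in (7) converges in law to the conditional probability of the two types. Therefore
$$\liminf\ \hat{\mathbb E}\langle N_\theta N_{\theta'}\rangle/N^2\ge P_R(\theta)P_R(\theta').$$
The right sides sum to one, so the law of the pair of types converges in total variation. Thus $N_\theta/N\to P_R(\theta)$ in $L^2$. $\square$

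*Proof of Theorem 1.* Suppose the theorem fails. Then there is a sequence with $N\to\infty$ and $\alpha\to\alpha_s$, $\alpha\le\alpha_s$, along which some solution has $\Delta>\varepsilon N/2$ with probability $p_N=e^{-o(N)}$.

Let $t\to0$ so slowly that $(\ln p_N)/(tN)\to0$. Then let $y\to0$ so slowly that $y\ge1/N$, $(\ln p_N)/(tN)=o(y)$ and $\Sigma_t(\alpha)\le o(y)$. This is possible by (5). Now
$$\psi(\alpha,y)\ge\varepsilon y/2-o(y),\qquad \psi(0,y)\le y+o(y).$$
Lemma 1 with $\zeta=Ly$ gives $\int_0^\alpha D(a)\,da=O(y)$. Choose $a\in[\alpha-2\sqrt y,\alpha-\sqrt y]$ with $D(a)=O(\sqrt y)$. By Lemma 1 and (5),
$$\psi(a,y)\ge\psi(\alpha,y)-4Ly^{3/2}\ge\varepsilon y/2-o(y),\qquad \psi(a,0)\le o(y).$$

Let $M(\gamma)$ be the maximum of $\Delta$ over solutions of $\Phi\wedge\gamma$. By Hölder's inequality $\psi(a,\cdot)$ is convex, and its derivative at $y$ is $\hat{\mathbb E}\langle M\rangle/N$. Hence $\hat{\mathbb E}\langle M\rangle\ge(\varepsilon/2-o(1))N$.

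But the maximizer lies in $S(\omega)$ and so extends $\tau_\omega$. Thus $M\le d(\Phi,\tau_\omega)$, which contradicts Lemma 2. $\square$

## V. BELIEF PROPAGATION ON THE FREE VARIABLES

### Bounds for all $K\ge3$

In (3), $h_b$ increases with each $c_w$, while $c_v$ increases with $B$ and decreases with $A$. As in [18], we can therefore propagate intervals. Start with $[0,\infty]$ at the free variables of depth $R$. At free variables above them, compute $c^\pm$ from $(A^\mp,B^\pm)$. At the root, compute $m_R^\pm$ from $(A^\mp,B^\mp)$. The intervals shrink as $R$ grows, and we call their limits $[c^-,c^+]$ and $[m^-,m^+]$.

**Lemma 3.** *For every $K\ge3$ and $\beta>0$,*
$$\mathsf Em^-\le\rho_*\le\lim_{\alpha\uparrow\alpha_s}\overline\rho(\alpha)\le\mathsf Em^++\beta^{-1}\ln3. \tag{8}$$

*Proof.* Fix $R\ge1$ and $\varepsilon>0$, and take $\alpha<\alpha_s$ close to $\alpha_s$. Let $s$ be a maximally flexible solution and $\sigma$ a completion of it. By Theorem 1, w.h.p. $\sigma$ extends an $(R+1,\varepsilon)$-typical $\tau$. Let $n(\tau)$ be the largest number of null variables in a three-state solution that extends $\tau$.

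In the SP tree, a frozen root has a clause whose other literals are all false under $\tau$. Hence all but $\varepsilon N$ of the variables fixed by $\tau$ supply the only true literal of some clause under $\sigma$. Such variables are not null in $s$. Giving the exceptions their values in $\sigma$ shows that
$$n(\tau)\le N\rho_0^{\max}\le n(\tau)+\varepsilon N.$$

Now weight the three-state solutions extending $\tau$ by $e^\beta$ per null variable. This measure has entropy at most $N\ln3$. So its mean number of null variables lies between $n(\tau)-N\beta^{-1}\ln3$ and $n(\tau)$.

If the root of the SP tree is free, it can satisfy any one of its clauses. The backbone of each child subtree is then unaffected by the rest of the tree. Inductively, statuses agree with $\tau$ wherever the interval recursion uses them, so $m_R^\pm$ are functions of the type. In the finite formula, condition on the variables at distance at least $R$ from a variable whose type is in the support of $P_{R+1}$. Since (3) is exact on trees, its null probability lies in $[m_R^-,m_R^+]$.

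By typicality, the mean null fraction lies in $[\mathsf Em_R^--\varepsilon,\ \mathsf Em_R^++\varepsilon]$. Let $\alpha\uparrow\alpha_s$, then $\varepsilon\to0$, then $R\to\infty$. $\square$

### Contraction for $K\ge5$

For the rest of this section and in Sec. VI, let $K\ge5$ and $\beta\ge2$. For a nonnegative function $\phi$ of a subtree, write $\|\phi\|=\mathsf E[\phi;\text{ root free}]$. Fix one sign at the root. Let $Y_\phi$ be the sum of $\phi$ over the free children of those clauses of this sign that have no true child.

**Lemma 4.** *There is $\Lambda=\Lambda(K)<1$, tending to zero as $K\to\infty$, such that*
$$\|Y_\phi\|\le\Lambda\|\phi\|,\qquad \mathsf EY_\phi\le C\|\phi\|,\qquad \mathsf E\big[Y_\phi^2-Y_{\phi^2}\big]\le C\|\phi\|^2. \tag{9}$$

*Proof.* Take the positive sign. Relative to independent child subtrees, the SP law has density at most $1/z\le1/\Pi_-$. The variable $\Pi_-$ is independent of the positive clauses. Since $\sum_{r\ge1}q_r\le7/4$,
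$$\mathbb E\,\Pi_-^{-1}=\exp\Big(\lambda\sum_{r\ge1}q_r^{K-1}\Big)<\infty. \tag{10}$$
This gives the last two inequalities.

For the first, apply the Mecke formula to a positive clause with children $1,\dots,K-1$. Index by $0$ the triple of the root without that clause. The clause multiplies $z$ by $1-x_0x_1\cdots x_{K-1}$. Let $\bar\phi_1$ be the mean of $\phi$ at child 1, given the marked tree and given that this child is free. Then
$$\|Y_\phi\|=\lambda(K-1)\,\mathbb E\,\frac{x_0^*\;x_1^*\bar\phi_1\prod_{j\ge2}(x_j+x_j^*)}{1-x_0x_1\cdots x_{K-1}}.$$
Bound $x_1$ by $1$ in the denominator and expand. This gives $\|Y_\phi\|\le\Lambda\|\phi\|$ with
$$\Lambda=\lambda(K-1)\sum_{r\ge0}\mathbb E[x^*x^r]\,g_r^{K-2},\qquad g_r=\mathbb E[(x+x^*)x^r].$$

We have $g_0=(1+f)/2$. For $r\ge1$, the symmetry between $x$ and $\bar x$ gives $g_r\le g_1\le q_2+f/2$. Also $x^*/(1-x)=\Pi_+$, so $\sum_{r\ge0}\mathbb E[x^*x^r]=p:=e^{-\lambda q_1^{K-1}}$. Therefore
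$$\Lambda\le\lambda(K-1)\big[f\,g_0^{K-2}+(p-f)\,g_1^{K-2}\big].$$
For $K\ge6$, Theorem A(b) gives
$$\Lambda\le\tfrac{\ln2}2K(K-1)\big(0.51^{K-2}+0.29^{K-2}\big).$$
This is below $0.78$ at $K=6$ and decreases to zero.

For $K=5$ we first improve the bound on $f$. With $U=\sqrt{\Pi_+\Pi_-}$ we have $x^*\le U/(2-U)\le(U+U^2)/2$. Since $\mathbb EU\le p$ and $\mathbb EU^2=p^2$,
$$f\le(p+p^2)/2. \tag{11}$$
Now $52.79<\lambda<52.8$ and $q_1=(1-f)/2$. From $f\le1/32$ we get $p\le e^{-2.9}$, hence $f\le0.0291$. Repeating the step gives $p\le e^{-2.93}<0.0534$ and $f\le0.0282$. Then $g_0^3\le0.136$ and $g_1^3\le0.031$, so
$$\Lambda\le211.2\,(0.0282\cdot0.136+0.0252\cdot0.031)<0.98.\qquad\square$$

**Lemma 5.** *Almost surely $c^+=c^-=:c$. Moreover $\|c\|\le C\beta$, $\|c^2\|\le C\beta^2$ and $\mathsf E\min(A,B)^2\le C\beta^2$.*

*Proof.* Equation (3) gives
$$h_b\le\min_wc_w,\qquad 0\le\partial h_b/\partial c_w\le1,\qquad c_v\le2\beta+B.$$
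Let $\phi_R$ be the upper endpoint after $R$ steps, truncated at an arbitrary level. At a free root, $\phi_{R+1}\le2\beta+Y_{\phi_R}$. Apply (9), let $R\to\infty$, and remove the truncation. This gives $\|c^+\|\le2\beta/(1-\Lambda)$. In particular, the limits are finite at free variables and satisfy the interval recursion.

Put $H(A,B)=\ln(e^A+e^B+e^\beta)$. At a free root,
$$c^+-c^-=H(A^-,B^+)-H(A^+,B^-)+A^+-A^-.$$
Exchanging the two signs preserves the law of the tree, so the two $H$ terms have the same finite mean. (Sign symmetry plays a similar role for random 2-SAT in [19].) Hence
$$\|c^+-c^-\|=\|A^+-A^-\|\le\|Y_{c^+-c^-}\|\le\Lambda\|c^+-c^-\|,$$
and $c^+=c^-$.

If $\phi$ is a truncation of $c$, then $\phi\le2\beta+Y_\phi$ at a free root. Squaring and using (9) gives $\|\phi^2\|\le C\beta^2+\Lambda\|\phi^2\|$, so $\|c^2\|\le C\beta^2$. Finally, at least one sign at the root receives no warning, and the corresponding sum $A$ or $B$ is at most $Y_c$. The last claim follows from (9). $\square$

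Thus $m^+=m^-=m_\beta$, and (8) gives the formula for $\rho_*$ in Theorem 2.

For the asymptotics, note that $m_\beta\to1$ at a free root all of whose clauses have a true child. By (9) with $\phi=1$, this gives $(1-2\Lambda)f\le\rho_*\le f$. Theorem A(b) yields $\lambda q_1^{K-1}=K\ln2+o(1)$ and $\lambda\sum_{r\ge2}q_r^{K-1}\le\frac74\lambda q_2^{K-2}=o(1)$. Jensen's inequality gives $f\ge1/(2\mathbb E\Pi_-^{-1})$. With (10) and (11), we obtain $f=(1+o(1))2^{-K-1}$, and the same for $\rho_*$.

## VI. THE 1RSB UPPER BOUND

It remains to prove the bound on $\overline\rho$ in Theorem 2. We repeat Sec. III for three-state configurations, with end density $\alpha_s$ and weight $e^y$ per null variable, where $0<y\le1/2$.

The fields are now soft. A field consists of a literal $\ell$ and $K-1$ independent marked trees. The variable $\gamma$ samples the statuses in these trees, and hence numbers $\xi_j=e^{-yc_j/\beta}\in[0,1]$ at their roots. If $\ell$ is not true, the weight of the configuration is multiplied by $\max_j\xi_j$.

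Let $v$ be the level $u$ divided by the maximum weight. Under $\langle\cdot\rangle$ it is uniform on $(0,1)$. A new clause acts as before, and a new field multiplies $W$ by
$$1-\Big\langle\mathbf 1\{\ell\in F\}\prod_{j<K}\mathbb P_\gamma(\xi_j\le v)\Big\rangle.$$
So the proof of Lemma 1 applies, with $q_r$ replaced by $\mathbb E\prod_{i\le r}\mathbb P_\gamma(\xi_1\le v_i)$ inside the bracket. It gives $\psi'\le0$, where the new constant $\mathcal C_t$ satisfies
$$0\le\mathcal C_t\le\mathcal C:=-\mathbb E\ln\mathbb E_\gamma\max_{j\le K}\xi_j.$$

At $a=0$, $W$ is a product over variables. Since $h_b\le\min_wc_w$, each factor is at most $\mathbb E_\gamma e^{yG/\beta}$, where
$$G=\ln\big(e^{-A}+e^{-B}+e^{\beta-A-B}\big).$$
At $a=\alpha_s-\kappa$, $W$ is at least $e^{yN\rho_0^{\max}}$ times the product of $\mathbb E_\gamma\xi_1$ over the remaining fields. Apply Jensen's and Markov's inequalities, and then let $t\to0$. We obtain
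$$y\,\overline\rho(\alpha_s-\kappa)\le\mathbb E\ln\mathbb E_\gamma e^{yG/\beta}+(K-1)\alpha_s\,\mathcal C-K\kappa\,\mathbb E\ln\mathbb E_\gamma\xi_1. \tag{12}$$

We bound the three terms, with constants independent of $\beta$. For the last one, Jensen, Cauchy–Schwarz and $x^*\le1-x$ give
$$-\mathbb E\ln\mathbb E_\gamma\xi_1\le\sum_r\frac{q_r}r+\frac y\beta\Big\|\frac c{1-x}\Big\|\le\sum_r\frac{q_r}r+\frac y\beta\Big(\frac{11}4\|c^2\|\Big)^{1/2}\le C.$$

For the first, $G=-\infty$ when the warnings conflict, and otherwise $-\min(A,B)\le G\le2\beta$. Since $e^w\le1+w+w^2$ for $w\le1$, Lemma 5 gives
$$\mathbb E\ln\mathbb E_\gamma e^{yG/\beta}\le\mathbb E\ln z+(y/\beta)\,\mathsf EG+Cy^2. \tag{13}$$

For the second, let $\mathsf E_{\rm cl}$ refer to $K$ independent marked trees whose root statuses are conditioned not to be all false. Put $p_j=e^{-c_j}$ and $Z=1-\prod_j(1-p_j)$. Then $\min_jc_j\le\ln(K/Z)$, so Jensen's inequality gives
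$$\mathcal C\le\sum_rq_r^K/r+(y/\beta)\,\mathsf E_{\rm cl}\ln(K/Z). \tag{14}$$

Next we identify the terms linear in $y$. Writing $G$ as entropy plus mean log-weight gives
$$G\le\ln3+\beta m_\beta-\sum_bh_b(1-\pi_b),$$
where $\pi_b$ is the BP probability that the root satisfies $b$, and $\infty\cdot0=0$. By the Mecke formula and symmetry, the sum has mean $\alpha_s\mathsf E_{\rm cl}\sum_jh_j(1-p_j/Z)$. Here $h_j\ge\ln(1/Z)$ is the clause message computed without $j$. Since $p_j\le Z$ and $\sum_jp_j\le Z+\binom K2Z^2$,
$$\sum_jh_j(1-p_j/Z)\ge(K-1)\ln(1/Z)-K^2.$$
Consequently
$$\mathsf EG+(K-1)\alpha_s\,\mathsf E_{\rm cl}\ln(1/Z)\le\beta\,\mathsf Em_\beta+C.$$

Insert these estimates in (12). The terms of order zero cancel by (2), leaving
$$\overline\rho(\alpha_s-\kappa)\le\mathsf Em_\beta+C/\beta+Cy+C\kappa/y.$$
For $\kappa\le1/4$, take $y=\sqrt\kappa$ and let $\beta\to\infty$. For larger $\kappa$ the bound is trivial. This completes the proof of Theorem 2. $\square$

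## VII. THE SQUARE-ROOT LOWER BOUND

We return to arbitrary $K\ge3$. At density $\alpha_s-\kappa$ we will construct $e^{c\kappa N}$ separated families of three-state solutions, each with null fraction at least $\rho_*-O(\kappa)$ on average. The variables of degree one then give the best family an extra $c\sqrt\kappa\,N$ null variables.

### Three lemmas

The first lemma uses a fingerprint argument in the style of Kleitman and Winston [20].

**Lemma 6.** *Let $0<\varepsilon<2q_1$. If $\alpha<\alpha_s$ is close enough to $\alpha_s$, then w.h.p. the solutions of $\Phi_\alpha$ are covered by at most $e^{\varepsilon N}$ subcubes, each fixing at least $(2q_1-\varepsilon)N$ variables.*

*Proof.* Fix a small $p>0$. Take $g=1$ and put on every literal an extra field with $\eta=1-e^{-p}$. At $a=\alpha$, $W$ is the probability that $\Phi_\alpha$ survives $\mathrm{Poisson}(2pN)$ random unit clauses.

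The extra fields multiply $z$ by $e^{-p}(1+(1-e^{-p})x^*)$. The logarithm of this factor has mean at most $-p+pf=-2q_1p$. Lemma 1, the argument for (5), and Markov's inequality now give, w.h.p.,
$$W\le e^{-(2q_1-\varepsilon/2)pN}. \tag{15}$$

Assume (15), and let $S$ be any nonempty set of solutions. We claim that there is a set $I$ of at most $4pN$ literals such that the part $S_I$ making them true is nonempty and has at least $(2q_1-\varepsilon)N$ constant variables. Otherwise, each of the first $4pN$ unit clauses leaves the current set nonempty with probability at least $1-b$, where $b=q_1-\varepsilon/2$. Then
$$W\ge e^{-2pNb}\,\mathbb P\{\mathrm{Poisson}(2pN(1-b))\le4pN\}\ge\tfrac12e^{-(2q_1-\varepsilon)pN},$$
contrary to (15).

Start with all solutions, remove such an $S_I$, and repeat. No $I$ is used twice. So there are at most $\sum_{j\le4pN}\binom{2N}j$ steps, which is at most $e^{\varepsilon N}$ for small $p$. $\square$

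We will also need
$$\mu(\{0\})<q_1. \tag{16}$$
To see this, consider the convex function $h(v)=-v^{1-K}\ln(1-v)$ on $(0,1)$. The number $v_0=1-\mu(\{0\})$ is at least $q_1$, and (1) gives $h(v_0)=\lambda$. Also $q_1<\mathbb E(1-\Pi_-)$, which means $h(q_1)<\lambda$. Since $q_1\le1/2$ and $v\ln(1/v)/(1-v)$ is increasing, $h(1-q_1)\le h(q_1)$. Thus $h<\lambda$ on $[q_1,1-q_1]$, and $v_0>1-q_1$.

Fix $b_0$ with $\mu(\{0\})<b_0<q_1$.

**Lemma 7.** *There are $c_0,c_1>0$, depending only on $K$, with the following property. Let $0<\kappa<1$, and let $\alpha<\alpha_s$ be close enough to $\alpha_s$ in terms of $\kappa$. Write $\Phi_\alpha=\Psi\wedge\Gamma$, where $\Psi$ has density $\alpha_s-\kappa$ and $\Gamma$ is independent of it. Then w.h.p. $\Psi$ is such that, for every set $F_0$ of at least $2b_0N$ literals,*
$$\mathbb P_\Gamma\{\text{some solution of }\Psi\wedge\Gamma\text{ makes fewer than }c_0N\text{ literals of }F_0\text{ true}\}\le e^{-c_1\kappa N}.$$

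*Proof.* Choose $c_0$ so that $\mu([0,\sqrt{c_0}])<b_0-\sqrt{c_0}$. Let $\kappa'\in[\kappa/2,\kappa]$ be the density of $\Gamma$. Fix $\Psi$ and $F_0$, and call the probability in the statement $P$.

Apply Lemma 1 with end density $\kappa'$. Let $g$ indicate the solutions of $\Psi$ with fewer than $c_0N$ true literals in $F_0$; we may assume there are some. Every $F(\omega)$ contains fewer than $c_0N$ negations of literals of $F_0$. So the empirical law of the $2N$ numbers $\langle\mathbf 1\{\ell\in F\}\rangle$ gives mass at least $b_0-\sqrt{c_0}$ to $[0,\sqrt{c_0}]$.

The moments of this law are $\langle Q_r\rangle$. The laws with this much mass on $[0,\sqrt{c_0}]$ form a compact set that excludes $\mu$. By Jensen's inequality, $D\ge D_0$ for a constant $D_0>0$. Hence
$$\frac{\ln P}{tN}\le\frac{\ln\mathbb E'W^t}{tN}+(K-1)\kappa'\mathcal C_0-D_0\kappa',\qquad \mathcal C_0=\sum_r\frac{q_r^K}r. \tag{17}$$
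Here $W=\mathbb P_\gamma\{\Psi\wedge\gamma\text{ is satisfiable}\}$, which does not depend on $F_0$, and $\mathbb E'$ averages over $\mathrm{Poisson}(K\kappa'N)$ fields.

Apply (5) at $a=\alpha_s-\kappa$ with a sufficiently small exponent, depending on $\kappa$. If $\alpha$ is close enough to $\alpha_s$, Jensen's and Markov's inequalities show that w.h.p.
$$N^{-1}\mathbb E'\ln W+(K-1)\kappa'\mathcal C_0\le D_0\kappa'/4. \tag{18}$$

In (17) we need an exponent $t$ independent of $\kappa$. Wu's inequality [21] states that a functional $G$ of a Poisson process with intensity $\nu$ satisfies
$$\mathrm{Ent}(e^G)\le\mathbb E\Big[e^G\int\varphi(\nabla G)\,d\nu\Big],\qquad\varphi(w)=we^w-e^w+1,$$
where $\nabla G$ is the change caused by adding a point. A new field changes $\ln W$ by an amount in $[-Y,0]$, where $Y=-\ln(1-\eta)$ has finite mean. Applying the inequality to $G=t\ln W$ and integrating in $t$ (Herbst's argument) gives
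$$t^{-1}\ln\mathbb E'W^t\le\mathbb E'\ln W+K\kappa'N\,\mathbb E\big[Y-(1-e^{-tY})/t\big].$$
By dominated convergence, the last term is at most $D_0\kappa'N/4$ for some $t=t(K)$. With (17) and (18), this gives $P\le e^{-tD_0\kappa N/4}$. $\square$

The last lemma is an analogue of Sudakov's minoration that allows optimization inside each family.

**Lemma 8.** *Let $\mathcal S_1,\dots,\mathcal S_m$ be nonempty sets of three-state configurations with an integer score $w$. Let $F_1,\dots,F_m$ be sets of literals, all of the same size, over a set $V$ of at most $N$ variables. Suppose that:*

*(i) no $s\in\mathcal S_i$ makes a literal of $F_i$ true;*

*(ii) for $i<j$, every $s\in\mathcal S_j$ makes at least $c_0N$ literals of $F_i$ true.*

*Draw $J$ independent uniform $(K-1)$-clauses over $V$. Let $X_i$ be the maximum over $s\in\mathcal S_i$ of $w(s)$ plus the number of these clauses satisfied by $s$. There is $c>0$ such that, if $\ln16\le\ln m\le cJ$, then*
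$$\mathbb E\max_iX_i\ge\min_i\mathbb EX_i+c\sqrt{J\ln m}.$$

*Proof.* Let $y=\sqrt{(\ln m)/J}$. Given the clauses, choose an index $I$ with probabilities $p_i\propto e^{yX_i}$. Put $\mathcal H=\mathbb E\sum_ip_i\ln(mp_i)$. By Jensen's inequality,
$$\mathcal H\le y\big(\mathbb E\max_iX_i-\min_i\mathbb EX_i\big).$$
It suffices to prove $\mathcal H\ge c\ln m$, so suppose $\mathcal H\le\frac14\ln m$. The entropy of $(p_i)$ is at most $\ln2+(1-\max_ip_i)\ln m$. Therefore
$$\mathbb E\sum_{i\ne j}p_ip_j\ge\mathbb E(1-\max_ip_i)\ge\tfrac12.$$

Remove one clause $\theta$, and let $p_i^0$ be the resulting probabilities. Let $\chi_i$ indicate that no maximizer in $\mathcal S_i$ for the remaining clauses satisfies $\theta$. Since scores are integers, $p_i\propto p_i^0e^{-y\chi_i}$.

Let $\pi$ be the probability that all literals of $\theta$ lie in $F_i$; it does not depend on $i$. By (i), $\theta\subseteq F_i$ implies $\chi_i=1$. Expanding in $y$ gives
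$$\mathbb P\{\theta\subseteq F_I\}=\pi-y\,\mathbb E\sum_{i,j}p_i^0p_j^0\,\mathbf 1\{\theta\subseteq F_i\}(1-\chi_j)+O(y^2).$$
For $i<j$, (ii) shows that $\mathbf 1\{\theta\subseteq F_i\}(1-\chi_j)$ has conditional mean at least $(c_0/2)^{K-1}$. Also $p_i^0\ge e^{-y}p_i$. So for small $y$ the probability above is at most $\pi-c'y$.

If $I$ and $\theta$ were independent, it would equal $\pi$. By Pinsker's inequality, their mutual information is at least $2c'^2y^2$. The clauses are independent, so the information between $I$ and all of them is at least $2c'^2y^2J=2c'^2\ln m$. This information is at most $\mathcal H$. $\square$

### Proof of Theorem 3

By monotonicity it suffices to treat $\Psi=\Phi_{\alpha_s-\kappa}$ for small $\kappa$.

*Pendant clauses.* Let $U$ be the first $\lfloor(q_1-b_0)N\rfloor$ variables and $V$ the rest. Call a clause of $\Psi$ *pendant* if exactly one of its positions holds a variable of $U$, and that variable occurs nowhere else in $\Psi$. We call the variable pendant too, and call the other $K-1$ literals its *stem*. W.h.p. the number $J$ of pendant clauses satisfies $cN\le J\le N$.

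Let $\mathcal G$ record all of $\Psi$ except the stems. Given $\mathcal G$, the stems are independent uniform $(K-1)$-clauses over $V$. A pendant variable can be null exactly when its stem is satisfied. Hence
$$N\rho_0^{\max}(\Psi)=\max_s\big[w(s)+\#\{\text{stems satisfied by }s\}\big]. \tag{19}$$
Here $s$ ranges over three-state configurations of the non-pendant variables that satisfy the non-pendant clauses, and $w(s)$ counts the null variables of $s$.

*Construction of the families.* Fix $0<\varepsilon<\min(\kappa^2,q_1-b_0)$. Choose $\alpha<\alpha_s$ close enough to $\alpha_s$ for Lemmas 6 and 7, and write $\Phi_\alpha=\Psi\wedge\Gamma$. The following hold w.h.p.:

- the conclusions of Lemmas 6 and 7;
- $\rho_0^{\max}(\Psi\wedge\Gamma)\ge\rho_*-\kappa$;
- $\Gamma$ has at most $2\kappa N$ clauses.

Fix a value of $\mathcal G$ with $J\ge cN$ for which they hold with conditional probability $1-o(1)$. W.h.p. $\mathcal G$ is of this kind.

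Let $m=\lfloor e^{c_1\kappa N/2}\rfloor$. We construct pairs $(\mathcal S_j,F_j)$, $j\le m$, depending only on $\mathcal G$ and satisfying (i) and (ii) of Lemma 8. Each $F_j$ will consist of $\lceil2b_0N\rceil$ literals on distinct variables of $V$, and we will have
$$\mathbb E[X_j\mid\mathcal G]\ge\big(\rho_*-(2K+2)\kappa\big)N. \tag{20}$$

Suppose the pairs with $i<j$ are given. Draw the stems and $\Gamma$. By Lemma 7 and a union bound, with probability $1-o(1)$ the listed events hold and every solution of $\Psi\wedge\Gamma$ makes at least $c_0N$ literals of each earlier $F_i$ true. Fix $\Gamma$, and the stems of the pendant variables occurring in $\Gamma$, so that all this has conditional probability at least $1/2$. At most $2K\kappa N$ stems have been fixed.

Let $\mathcal S$ consist of the restrictions to non-pendant variables of the three-state solutions of $\Psi\wedge\Gamma$. It does not depend on the other stems, because their pendant variables can always satisfy their clauses. Every $s\in\mathcal S$ makes at least $c_0N$ literals of each earlier $F_i$ true. Indeed, $s$ can be completed to a solution without making any further literal of $F_i$ true.

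By Lemma 6, $\mathcal S$ is a union of at most $e^{\varepsilon N}$ nonempty sets $\mathcal S^{(k)}$. Each comes with a set $F^{(k)}$ of $\lceil2b_0N\rceil$ literals, on distinct variables of $V$, that none of its members makes true. Let $X^{(k)}$ be the maximum in (19) restricted to $\mathcal S^{(k)}$, evaluated with all stems drawn afresh.

Resampling the fixed stems changes scores by at most $2K\kappa N$. So with probability at least $1/2$,
$$\max_kX^{(k)}\ge\big(\rho_*-(2K+1)\kappa\big)N.$$
By the bounded differences inequality, each $X^{(k)}$ exceeds its mean by $\kappa N$ with probability at most $e^{-2\kappa^2N}$. Since $\varepsilon<\kappa^2$, some $k$ satisfies (20). Take $(\mathcal S_j,F_j)=(\mathcal S^{(k)},F^{(k)})$.

*The gain.* For small $\kappa$, Lemma 8 applies. With (19) and (20) it gives
$$\mathbb E[\rho_0^{\max}(\Psi)\mid\mathcal G]\ge\rho_*-(2K+2)\kappa+c\sqrt\kappa.$$
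Given $\mathcal G$, the right side of (19) is within $o(N)$ of its mean w.h.p., again by bounded differences. Thus $\underline\rho(\alpha_s-\kappa)\ge\rho_*+\frac c2\sqrt\kappa$ for small $\kappa$. $\square$

## VIII. CONCLUSION

For every $K\ge3$, survey propagation describes the local frozen structure of all solutions as $\alpha\uparrow\alpha_s$, including the maximally flexible ones. For $K\ge5$ this answers the question of Zhao and Zhou exactly. Their BP equations give the limiting null fraction once they are restricted to the free variables of the SP tree, and the limit is approached with critical exponent $1/2$.

For $K=3,4$ we proved the structure theorem, the square-root lower bound and the two-sided bound (8). We did not prove that the two sides of (8) meet, nor the square-root upper bound. The main missing ingredient is a contraction estimate sharper than Lemma 4. We also did not address whether $\underline\rho(\alpha)=\overline\rho(\alpha)$ at fixed $\alpha<\alpha_s$, which none of the theorems requires.
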